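\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\tn}[1]{\left|\!\left|\!\left|#1\right|\!\right|\!\right|}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Range}{Range}
\DeclareMathOperator{\tridiag}{tridiag}

\title{Limits of low-rank approximability for low-rank commuting generalized Sylvester equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how fast the singular values of the solution to $AX+XB^T+\sum_{i=1}^mN_iXM_i^T=C$ must decay when $C$ and the commutators $[A,N_i]$, $[B,M_i]$ have bounded rank. We assume that $m\ge2$, that $A,B\succeq I$ are symmetric, and that $\sum_i\|N_i\|\|M_i\|\le2\gamma<2$. The decay is then $O(k^{-1-\alpha})$ with $\alpha=\log(1/\gamma)/\log m$, uniformly in the size $n$ and in $\|A\|,\|B\|$. We show that this rate is optimal as $n\to\infty$, already when $A=B$ is a shifted one-dimensional discrete Laplacian and all commutators have rank at most two. For every $\eta>0$ and all large even $n$ we also construct well-conditioned generalized Lyapunov equations, with $m=2$ and right-hand side $e_1e_1^T$, whose solutions satisfy $\sigma_k\ge(2k)^{-K}$ for all $k\le n^{1-\eta}$, where $K$ depends only on $\gamma$ and $\eta$. In one family every coefficient is a Toeplitz matrix. In another, $A$ has simple eigenvalues and the commutators $[A,N_i]$ have total rank two, which is the least possible for such an example. Low-rank commutation therefore does not imply a rank bound that is polylogarithmic in $n$ and the inverse tolerance.

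\medskip\noindent\textbf{Mathematics Subject Classification} 15A24 $\cdot$ 15A18 $\cdot$ 15B05 $\cdot$ 65F45
\end{abstract}

\section{Introduction}
Let $A,B,N_i,M_i\in\RR^{n\times n}$, $i=1,\dots,m$, and set
\[
\LL(X):=AX+XB^T,\qquad \Pi(X):=\sum_{i=1}^mN_iXM_i^T .
\]
This paper is about the singular values of the solution to the \emph{generalized Sylvester equation}
\begin{equation}\label{eq:Sylv}
\LL(X)+\Pi(X)=C,\qquad C=C_1C_2^T,\quad C_1,C_2\in\RR^{n\times r}.
\end{equation}
Following Jarlebring, Mele, Palitta and Ringh \cite{JMPR}, we call the equation \emph{low-rank commuting} if
\begin{equation}\label{eq:com}
s:=\sum_{i=1}^m\bigl(\rank[A,N_i]+\rank[B,M_i]\bigr)
\end{equation}
is small, where $[A,N]:=AN-NA$. We assume throughout that, for some $\gamma\in(0,1)$,
\begin{equation}\label{eq:dom}
A=A^T\succeq I,\qquad B=B^T\succeq I,\qquad \sum_{i=1}^m\|N_i\|\,\|M_i\|\le2\gamma .
\end{equation}
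Then $\|\LL^{-1}\|\le1/2$ and $\|\Pi\|\le2\gamma$ with respect to every unitarily invariant norm. In particular the hypothesis $\rho(\LL^{-1}\Pi)<1$ of \cite{JMPR} holds, so our lower bounds apply to the class studied there. All our examples are \emph{generalized Lyapunov equations}
\begin{equation}\label{eq:Lyap}
AX+XA-\sum_{i=1}^mN_iXN_i^T=cc^T,\qquad c\in\RR^n,
\end{equation}
whose solutions are Gramians of bilinear and stochastic systems \cite{BD}.

Any solver that returns a factorized approximation is limited by the decay of the singular values of $X$. For $m=0$ this decay is fast and well understood \cite{Gra,BT}. Benner and Breiten \cite{BB} obtained low-rank approximability when the $N_i$ themselves have low rank. For self-adjoint positive definite equations, Kressner and Uschmajew \cite[Theorem~2]{KU} proved algebraic decay, with an exponent that deteriorates with the condition number. They obtained exponential decay from an exact commutation property, and they asked for less restrictive assumptions with the same effect. See \cite{Sim} for a recent survey.

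Low-rank commutation is a natural candidate for such an assumption. The rank bound in \cite[Theorem~2.4]{JMPR} does not use it, and grows faster than every power of the inverse tolerance. Faster decay is reported in the experiments of \cite{JMPR}, and their Krylov method, which does use the commutators, converges with small subspaces. One would like to know how much of this is guaranteed by \eqref{eq:com}.

For $A=B=I$ the commutators vanish whatever the $N_i$ are, and slow decay is easy to arrange (Remark~\ref{rmk:scalar}). The relevant case is that of a matrix such as
\begin{equation}\label{eq:A}
A_n:=\tridiag(-2,5,-2)\in\RR^{n\times n},
\end{equation}
which is, up to sign, the matrix in \cite[Section~4.1]{JMPR}. A commutator of bounded rank with $A_n$ leaves only $O(n)$ free parameters in $N_i$, and makes $N_i$ Cauchy-like in the eigenbasis of $A_n$. Matrices with this kind of structure admit fast algorithms and strong compression \cite{GKO,BKW}.

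We show that this structure does not improve the worst-case rate at all. For $m\ge2$ let
\[
\alpha:=\frac{\log(1/\gamma)}{\log m}.
\]
We prove that $\sigma_k(X)=O(k^{-1-\alpha})\|C\|_*$ under \eqref{eq:dom}, with a constant that depends only on $m,\gamma,r,s$. We then show that commutators of rank two suffice to attain this exponent, up to an arbitrarily small loss, for \emph{every} symmetric $A\succeq I$ whose spectrum is sufficiently dense in $[1,2]$. For $A_n$ the lower bound holds for $k$ up to a small power of $n$.

Algebraic decay persists up to $k=n^{1-\eta}$ in very structured equations. We obtain it by combining $A_n$, the coordinate projector of the Helmholtz example in \cite[Section~4.3]{JMPR}, and one further coefficient that commutes \emph{exactly} with $A_n$. We also obtain it for an equation in which all coefficients are Toeplitz. We are not aware of earlier algebraic lower bounds for Toeplitz coefficients, or for low-rank commuting equations with a prescribed nonscalar $A$.

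Section~\ref{sec:upper} contains the upper bounds. In Section~\ref{sec:trees} we show that matrices close to the shifts on a tree force slow decay, and we approximate these shifts by matrices with commutators of rank two. The structured examples are in Section~\ref{sec:ex}, and open questions are in Section~\ref{sec:conc}.

Our notation is as follows. The spectral and Euclidean norms are $\|\cdot\|$, the nuclear norm is $\|\cdot\|_*$, and $\sigma_1\ge\sigma_2\ge\dots$ are singular values. We write $\preceq$ for the semidefinite order, $e_1$ for the first coordinate vector, and $(V_1,\dots,V_m)$ for a block row. The letter $K$ denotes positive constants that are independent of $n$ and may change between statements. Numbered references to \cite{JMPR} are to its arXiv version.

\section{Expansion of the solution and upper bounds}\label{sec:upper}

\subsection{Inverse powers of the Sylvester operator}
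In the Neumann series for \eqref{eq:Sylv}, the operators $\LL^{-1}$ and $\Pi$ alternate, and each approximation of $\LL^{-1}$ multiplies the rank. We will use the commutators to collect all factors $\LL^{-1}$ on the left. The next lemma, an exponential sum approximation in the spirit of \cite{Gra}, shows that the cost of the resulting power does not depend on its exponent.

\begin{lemma}\label{lem:power}
Let $A,B\succeq I$ be symmetric, let $R\in\RR^{n\times n}$, and let $j\ge0$ and $p\ge1$ be integers. Put $\omega:=\|R\|_*$ if $j=0$ and $\omega:=\|\LL^{-1}(R)\|_*$ if $j\ge1$. There is a matrix $Y$ such that
\[
\rank Y\le4p^2\rank R,\qquad \|2^{j+1}\LL^{-j-1}(R)-Y\|_*\le74\cdot2^{-p}\omega .
\]
\end{lemma}

\begin{proof}
Let $F(z):=e^{-z(A-I)}Re^{-z(B-I)}$ and $g_j(t):=2^{j+1}t^je^{-2t}/j!$. The function $g_j$ is a probability density on $(0,\infty)$ with mean $(j+1)/2$, and
\[
2^{j+1}\LL^{-j-1}(R)=\int_0^\infty F(t)g_j(t)\,dt .
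\]
Put $h(t):=1$ if $j=0$ and $h(t):=2+1/t$ if $j\ge1$. For $\Re z>0$ we have $\|e^{-z(A-I)}\|\le1$ and $\|Ae^{-z(A-I)}\|\le1+1/(e\Re z)$, and likewise for $B$. Writing $R=AZ+ZB$ when $j\ge1$, we get $\|F(z)\|_*\le\omega h(\Re z)$ in both cases.

For $j\ge1$ we have $g_j(t)/t=(2/j)g_{j-1}(t)$. Together with $g_0\le2$, this gives
\[
\int_0^\infty hg_j\le4,\qquad \int_0^ag_j\le\frac{4a}{j+1}\qquad(a>0,\ j\ge0).
\]
It follows that the integral of $hg_j$ over $(0,2^{-p}(j+1))$ is at most $(8+16)2^{-p}$. By Markov's inequality its integral over $(2^p(j+1),\infty)$ is at most $3\cdot2^{-p-1}$. Discarding these two ranges costs at most $26\cdot2^{-p}\omega$.

The remaining range is a union of $2p$ intervals $[a,2a]$. The Bernstein ellipse with parameter $2$ for such an interval lies in $\Re z\ge7a/8$. On that ellipse, $\|F(z)\|_*\le3\omega h(t)$ for every $t\in[a,2a]$. A scalar analytic function bounded by $M$ in the ellipse differs on the interval by at most $4M2^{-p}$ from its interpolant in $p+1$ Chebyshev points \cite[Theorem~8.2]{Tre}. By duality the same holds for $F$ in the nuclear norm.

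Let $Y$ be the integral of the piecewise interpolant against $g_j$. The interpolation costs at most $48\cdot2^{-p}\omega$. Moreover, $Y$ is a linear combination of $2p(p+1)\le4p^2$ values of $F$, each of rank $\rank R$.
\end{proof}

\subsection{Decay of the singular values}
We now apply the lemma to the terms of a telescoping series for $X$.

\begin{thm}[Algebraic upper bound]\label{thm:upper}
Let $m\ge2$ and assume \eqref{eq:dom}. The solution to \eqref{eq:Sylv} satisfies
\[
\sigma_k(X)\le K(r+s)^\alpha k^{-1-\alpha}\|C\|_*,\qquad 1\le k\le n,
\]
where $K$ depends only on $m$ and $\gamma$.
\end{thm}

\begin{proof}
Normalize $\|C\|_*=1$, so that $\|X\|_*\le1/(2-2\gamma)$. For every $Z$, the matrix
\[
[\LL,\Pi](Z)=\sum_{i=1}^m\bigl([A,N_i]ZM_i^T+N_iZ[B,M_i]^T\bigr)
\]
has rank at most $s$. Hence
\[
R_j:=(\LL+\Pi)\Pi^j(X)=\Pi^j(C)+\sum_{i=0}^{j-1}\Pi^i[\LL,\Pi]\Pi^{j-1-i}(X)
\]
has rank at most $(r+s)m^j$. Also $R_0=C$, and the definition of $R_j$ gives $\|\LL^{-1}(R_j)\|_*\le(2\gamma)^j/(1-\gamma)$. Since $\LL^{-j-1}(R_j)=\LL^{-j}\Pi^j(X)+\LL^{-j-1}\Pi^{j+1}(X)$, for every $\ell\ge0$ we have
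\[
X=\sum_{j=0}^{\ell-1}(-1)^j\LL^{-j-1}(R_j)+(-1)^\ell\LL^{-\ell}\Pi^\ell(X).
\]
The last term has nuclear norm at most $\gamma^\ell\|X\|_*$.

Let $b:=\lceil\log_2(2/\gamma)\rceil$ and apply Lemma~\ref{lem:power} to $R_j$ with $p=b(\ell-j)$. The error in the $j$th term is at most $37\cdot2^{j-\ell}\gamma^\ell/(1-\gamma)$. Using $\sum_{i\ge1}i^22^{-i}=6$, we obtain a matrix $X_\ell$ with
\[
\|X-X_\ell\|_*\le\frac{38\gamma^\ell}{1-\gamma},\qquad \rank X_\ell\le K_1m^\ell,\qquad K_1:=24b^2(r+s).
\]
Here $X_0=0$. Given $k$, take the largest $\ell\ge0$ with $K_1m^\ell\le k/2$, or $\ell=0$ if there is none. Then $\rank X_\ell\le k/2$ and $\gamma^\ell=m^{-\alpha\ell}\le(2mK_1/k)^\alpha$. The claim follows from
\[
\frac k2\,\sigma_k(X)\le\sum_{i>k/2}\sigma_i(X)\le\|X-X_\ell\|_* .\qedhere
\]
\end{proof}

An elementary dimension count identifies two situations in which algebraic decay cannot occur. We record it, without optimizing the exponent, because it shows that the first example of Section~\ref{sec:ex} is minimal.

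\begin{proposition}\label{prop:fast}
Assume \eqref{eq:dom} and $\|A\|,\|B\|\le\kappa$. Suppose that either
\begin{enumerate}
\item[(a)] $m=1$, or
\item[(b)] $A$ has simple eigenvalues and $\sum_i\rank[A,N_i]\le1$.
\end{enumerate}
Then $\sigma_k(X)\le K\exp(-k^{1/(2m+2)}/K)\|C\|_*$, where $K$ depends only on $m,r,s,\gamma,\kappa$.
\end{proposition}

\begin{proof}
The operator $\mathcal T:=\mathrm{id}-(\LL+\Pi)/(2\kappa)$ has norm at most $1-(1-\gamma)/\kappa$, and $X=(2\kappa)^{-1}\sum_{j\ge0}\mathcal T^j(C)$. The terms with $j\le d$ have their columns in the space $\mathcal G_d$ spanned by the products of at most $d$ of the matrices $A,N_1,\dots,N_m$ applied to the columns of $C_1$. It suffices to prove $\dim\mathcal G_d=O((d+1)^{2m+2})$.

In case (a), write $[A,N_1]=U\tilde U^T$ with at most $s$ columns in $U$. The identity $[A^i,N_1]=\sum_{l<i}A^lU\tilde U^TA^{i-1-l}$ of \cite[Lemma~3.4]{JMPR} shows by induction that
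\begin{equation}\label{eq:span}
\mathcal G_d\subseteq\sum_{0\le i,j\le d}\Range\bigl(A^iN_1^j(C_1,U)\bigr).
\end{equation}

In case (b), pass to an eigenbasis of $A$, with eigenvalues $\lambda_x$. We may assume that $N_2,\dots,N_m$ are diagonal and that $[A,N_1]=uv^T$. The commutator has zero diagonal, so $u_xv_x=0$ for all $x$. The off-diagonal part $F$ of $N_1$ has entries $u_xv_y/(\lambda_x-\lambda_y)$. Therefore $F\Delta F=0$ for every diagonal $\Delta$. Each product is thus a sum of matrices $\Delta$ and $\Delta F\Delta'$, where $\Delta,\Delta'$ are monomials of degree at most $d$ in $m+1$ fixed diagonal matrices. This gives $\dim\mathcal G_d\le2r(d+1)^{2m+2}$.
\end{proof}

\section{Tree shifts and lower bounds}\label{sec:trees}

\subsection{Approximate tree shifts}
Let $\WW$ be the set of words of length at most $H$ in the letters $1,\dots,m$. We regard $\WW$ as a tree with root $\emptyset$, in which $wa$ is a child of $w$. A pair $(v,w)$ has \emph{type} $(i,j)$ if $|v|=k+i$ and $|w|=k+j$, where $k$ is the length of the longest common prefix. Its distance in the tree is $\dist(v,w)=i+j$.

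Suppose that we are given orthogonal projectors $P_w$, $w\in\WW$, with mutually orthogonal ranges, and unit vectors $\phi_w\in\Range(P_w)$. Put $P:=\sum_wP_w$. The \emph{tree shifts} are
\[
S_a:=\sum_{|w|<H}\phi_{wa}\phi_w^T,\qquad a=1,\dots,m .
\]
They are truncations of the creation operators on the full Fock space, which are classical in operator theory \cite{Cun,Pop}.

\begin{remark}\label{rmk:scalar}
For $A=I$, $N_a=\sqrt{2\gamma/m}\,S_a$ and $c=\phi_\emptyset$, the solution to \eqref{eq:Lyap} is $X=\frac12\sum_w(\gamma/m)^{|w|}\phi_w\phi_w^T$. Its nonzero singular values are of order $k^{-1-\alpha}$. Our task is to imitate this elementary example when $A$ is prescribed.
\end{remark}

We will only be able to approximate the $S_a$ to a fixed accuracy, while we multiply up to order $\log n$ of them. The accumulated error can then exceed the main term, and a direct perturbation argument fails. We use an invariant cone instead, as is customary in hyperbolic dynamics, together with a weight that controls the leaves. For $\mu>1$ define
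\[
\Lambda:=I-P+\sum_w\mu^{|w|}P_w,\qquad \tn{E}:=\max\{\|E\|,\|\Lambda E\Lambda^{-1}\|\}.
\]
This norm is submultiplicative, and it equals $\|E\|$ when $E$ commutes with $\Lambda$.

\begin{lemma}\label{lem:schur}
If $E=PEP$ and $\|P_vEP_w\|\le\epsilon(\dist(v,w))$ for all $v,w\in\WW$, then
\[
\tn E\le\sum_{d\ge0}(d+1)(\mu\sqrt m)^d\epsilon(d).
\]
\end{lemma}

\begin{proof}
Split $E$ according to the type of $(v,w)$. The part of type $(i,j)$ has at most $m^j$ nonzero blocks in each block row and at most $m^i$ in each block column. By the Schur test its norm is at most $m^{(i+j)/2}\epsilon(i+j)$. Conjugation by $\Lambda$ multiplies it by $\mu^{i-j}$.
\end{proof}

\begin{lemma}\label{lem:growth}
Let $0<\delta\le1/10$. Suppose that the matrices $R_1,\dots,R_m$ and the vector $v_0$ satisfy
\begin{equation}\label{eq:close}
\tn{R_a-S_a}\le\delta/m,\qquad \|\Lambda(v_0-\phi_\emptyset)\|\le\delta .
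\end{equation}
Let $X$ be symmetric with $v_0v_0^T\preceq K_0X$ and $\sum_aR_aXR_a^T\preceq K_1X$. If the integer $\ell\ge0$ satisfies
\begin{equation}\label{eq:depth}
\mu^{\ell-H}\le\delta(1-4\delta)^\ell,
\end{equation}
then $\sigma_{m^\ell}(X)\ge(1-3\delta)^{2\ell+2}K_0^{-1}K_1^{-\ell}$.
\end{lemma}

\begin{proof}
Define $V_0:=v_0$ and $V_{j+1}:=(R_1V_j,\dots,R_mV_j)$. The matrix $V_j$ has $m^j$ columns, and $V_jV_j^T\preceq K_0K_1^jX$ by induction. It remains to bound the smallest singular value of $V_\ell$.

Let $Q:=\sum_w\phi_w\phi_w^T$ and $Q_H:=\sum_{|w|=H}\phi_w\phi_w^T$. The block row $(S_1,\dots,S_m)$ has norm at most one, and $\Lambda S_a\Lambda^{-1}=\mu S_a$. Hence $\|\Lambda V_j\|\le\mu^j(1+\delta)^{j+1}$. Since $(1+\delta)(1-4\delta)\le1-3\delta$, condition \eqref{eq:depth} gives
\begin{equation}\label{eq:leaves}
\|Q_HV_j\|\le\mu^{-H}\|\Lambda V_j\|\le\delta(1-3\delta)^{j+1},\qquad 0\le j<\ell .
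\end{equation}

We claim that, for $0\le j\le\ell$ and all $z\in\RR^{m^j}$,
\begin{equation}\label{eq:cone}
\|(I-Q)V_jz\|\le\|QV_jz\|,\qquad \|QV_jz\|\ge(1-3\delta)^{j+1}\|z\| .
\end{equation}
For $j=0$ this follows from $\|v_0-\phi_\emptyset\|\le\delta$. Assume it for some $j<\ell$. Split $z\in\RR^{m^{j+1}}$ into blocks $z_1,\dots,z_m$, and put
\[
y_a:=V_jz_a,\qquad t:=\Bigl(\sum_a\|Qy_a\|^2\Bigr)^{1/2}\ge(1-3\delta)^{j+1}\|z\|.
\]
Then $V_{j+1}z=\sum_aS_ay_a+\sum_a(R_a-S_a)y_a$. The first sum lies in $\Range(Q)$. Its norm is $(\sum_a\|(Q-Q_H)y_a\|^2)^{1/2}$, which is at least $(1-\delta)t$ by \eqref{eq:leaves}. The second sum has norm at most $\delta(\sum_a\|y_a\|^2)^{1/2}\le\sqrt2\,\delta t$, by the first inequality in \eqref{eq:cone}. Thus
\[
\|QV_{j+1}z\|\ge(1-3\delta)t\ge\sqrt2\,\delta t\ge\|(I-Q)V_{j+1}z\| .
\]
This proves \eqref{eq:cone}, and so $\sigma_{m^\ell}(V_\ell)\ge(1-3\delta)^{\ell+1}$.
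\end{proof}

The inequalities required of $X$ come from the Cayley transformation that underlies the Smith and ADI iterations \cite{Smi,Dam}.

\begin{lemma}\label{lem:cayley}
Let $X$ solve \eqref{eq:Lyap}, where $A=A^T\succeq I$ and $\sum_i\|N_i\|^2<2$. Then $X\succeq0$. For $\xi>0$ and $G:=2\xi(A+\xi I)^{-1}$,
\[
(Gc)(Gc)^T+\sum_i(GN_i)X(GN_i)^T\preceq2\xi X .
\]
\end{lemma}

\begin{proof}
Every term of the Neumann series for $X$ is positive semidefinite. Hence
\[
(A+\xi I)X(A+\xi I)=(A-\xi I)X(A-\xi I)+2\xi(AX+XA)\succeq2\xi\Bigl(cc^T+\sum_iN_iXN_i^T\Bigr).
\]
Multiply by $G$ on both sides.
\end{proof}

\subsection{Tree shifts and commutators of rank two}
The next theorem shows that the exponent in Theorem~\ref{thm:upper} cannot be improved for a prescribed $A$. The idea is to select eigenvalues of $A$ that cluster like the vertices of a tree. The generators of a Cauchy-like matrix can then be scaled so that only the entries linking a vertex to one of its children are significant.

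\begin{thm}[Optimality of the exponent]\label{thm:sharp}
Let $m\ge2$, $\gamma\in(0,1)$ and $\eta>0$. There are $\zeta,h_0>0$, depending only on $m$ and $\eta$, with the following property. Let $0<h\le h_0$, and let $A=A^T\succeq I$ have an eigenvalue in every closed subinterval of $[1,2]$ of length $h$. Then there are a unit vector $c$ and matrices $N_1,\dots,N_m$ with
\begin{equation}\label{eq:class}
\rank[A,N_i]\le2,\qquad \sum_i\|N_i\|^2\le2\gamma,
\end{equation}
such that the solution to \eqref{eq:Lyap} satisfies
\[
\sigma_k(X)\ge\tfrac15(mk)^{-1-\alpha-\eta},\qquad 1\le k\le h^{-\zeta}.
\]
\end{thm}

\begin{proof}
Take $\mu=2$ and $\delta\in(0,1/10]$ with $(1-4\delta)^2\ge m^{-\eta}$. Let $t$ be large, to be fixed in terms of $m$ and $\delta$. Let $H$ be the largest integer with $t^{-3(H+1)}\ge h$. For each word $w=w_1\cdots w_{|w|}\in\WW$ choose an eigenvalue
\[
d_w\in[z_w,z_w+h],\qquad z_w:=1+\sum_{l=1}^{|w|}w_lt^{-3l},
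\]
and a unit eigenvector $\phi_w$. For large $t$, distinct words $v,w$ whose longest common prefix has length $l$ satisfy
\begin{equation}\label{eq:sep}
|d_v-d_w|\ge t^{-3(l+1)}\Bigl(1-\frac m{t^3-1}-t^{-3}\Bigr)\ge\tfrac12t^{-3(l+1)} .
\end{equation}
In particular the $\phi_w$ are orthonormal, and we put $P_w:=\phi_w\phi_w^T$. We also have $d_w\le1+3mt^{-3}$ and $0<d_{wa}-d_w\le2mt^{-3(|w|+1)}$.

Fix a letter $a$, and define vectors $f,g,u$ indexed by $\WW$ through
\[
f_v:=\begin{cases}(d_v-d_{v'})\,t^{2|v'|},& v=v'a,\\0,&\text{otherwise},\end{cases}
\qquad g_v:=t^{-2|v|},\qquad u_v:=\sqrt{f_vg_v}.
\]
Let $F_a=PF_aP$ be the matrix which, in the basis $(\phi_w)$, has zero diagonal and off-diagonal entries
\[
(F_a)_{vw}:=\frac{f_vg_w-u_vu_w}{d_v-d_w}.
\]
In this basis $[A,F_a]=fg^T-uu^T$; the diagonals agree because $u_v^2=f_vg_v$. Hence $\rank[A,F_a]\le2$.

We have $0\le f_v\le2mt^{-|v|-2}$ and $u_v\le\sqrt{2m}\,t^{-1-3|v|/2}$. For a pair of type $(i,j)\ne(0,0)$, inequality \eqref{eq:sep} therefore yields
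\[
\frac{f_vg_w}{|d_v-d_w|}\le4m\,t^{1-i-2j},\qquad \frac{u_vu_w}{|d_v-d_w|}\le4m\,t^{1-3(i+j)/2}.
\]
The second bound is always at most $4mt^{-(i+j)/2}$. So is the first, unless $(i,j)=(1,0)$. For that type, $f_vg_w/(d_v-d_w)$ equals $1$ if $v=wa$ and $0$ otherwise, which is the corresponding entry of $S_a$. Lemma~\ref{lem:schur} gives
\[
\tn{F_a-S_a}\le8m\sum_{d\ge1}(d+1)\bigl(2\sqrt{m/t}\bigr)^d .
\]
This tends to zero as $t\to\infty$, uniformly in $H$. With $G:=2(A+I)^{-1}$, so does $\tn{(G-I)P}$. We can thus fix $t$ such that $\|F_a\|\le1+\delta$ and such that $R_a:=GF_a$ and $v_0:=G\phi_\emptyset$ satisfy \eqref{eq:close}.

Now set
\begin{equation}\label{eq:Na}
N_a:=\frac{\sqrt{2\gamma/m}}{1+\delta}\,F_a,\qquad c:=\phi_\emptyset .
\end{equation}
Then \eqref{eq:class} holds. By Lemma~\ref{lem:cayley} with $\xi=1$, we may take $K_0=2$ and $K_1=m(1+\delta)^2/\gamma$ in Lemma~\ref{lem:growth}. For every $\ell$ satisfying \eqref{eq:depth} we obtain
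\begin{equation}\label{eq:level}
\sigma_{m^\ell}(X)\ge\frac15\Bigl(\frac{\gamma(1-4\delta)^2}{m}\Bigr)^\ell\ge\frac15\,m^{-\ell(1+\alpha+\eta)} .
\end{equation}
Since $1-4\delta\ge1/2$, condition \eqref{eq:depth} holds for all $\ell\le H/3$ once $2^{-H/3}\le\delta$. Put $\zeta:=\log m/(10\log t)$. Because $H>\log(1/h)/(3\log t)-2$, for small $h_0$ we have both $2^{-H/3}\le\delta$ and $h^{-\zeta}\le m^{H/3-1}$. Apply \eqref{eq:level} with $\ell=\lceil\log_mk\rceil$.
\end{proof}

The matrix $A_n$ in \eqref{eq:A} has eigenvalues $5-4\cos(\pi x/(n+1))$, $x=1,\dots,n$, so the theorem applies with $h=4\pi/(n+1)$. Let $\Sigma_k(n)$ be the supremum of $\sigma_k(X)$ over the equations \eqref{eq:Lyap} with $A=A_n$, $\|c\|=1$ and \eqref{eq:class}. Letting first $n\to\infty$ and then $\eta\to0$, and using Theorem~\ref{thm:upper}, we find that for every $k$
\[
\tfrac15(mk)^{-1-\alpha}\le\liminf_{n\to\infty}\Sigma_k(n)\le\sup_{n\ge k}\Sigma_k(n)\le Kk^{-1-\alpha}.
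\]
The worst case is thus determined up to a factor depending only on $m$ and $\gamma$.

\section{Structured examples}\label{sec:ex}
In Theorem~\ref{thm:sharp} we were free to design every $N_i$. We now prescribe one of two coefficients and require the other to be a function of $A$. For even $n$, consider the following pairs, where the blocks have size $n/2$:
\begin{align*}
&\text{(i)}& A&=A_n, & N&=\begin{pmatrix}O&O\\O&I\end{pmatrix};\\
&\text{(ii)}& A&=A_n-2(e_1e_n^T+e_ne_1^T), & N&=\begin{pmatrix}O&O\\I&O\end{pmatrix}.
\end{align*}
In both cases $I\preceq A\preceq9I$. In case (i), $A$ has simple eigenvalues and $\rank[A,N]=2$. In case (ii), $\rank[A,N]\le4$, the matrix $N$ is Toeplitz, and $A$ and all its functions are circulant.

\begin{thm}[Numerical rank $n^{1-\eta}$]\label{thm:toep}
Let $\gamma,\eta\in(0,1)$. There are $K$ and $n_0$, depending only on $\gamma$ and $\eta$, such that the following holds for both pairs and every even $n\ge n_0$. There is a matrix $D=f(A)$, with $0\preceq D\preceq I$ and at most $K$ distinct eigenvalues, for which the solution to
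\begin{equation}\label{eq:ex}
AX+XA-\gamma\,(NXN^T+DXD)=e_1e_1^T
\end{equation}
satisfies
\[
\sigma_k(X)\ge(2k)^{-K},\qquad 1\le k\le n^{1-\eta}.
\]
\end{thm}

Equation \eqref{eq:ex} satisfies \eqref{eq:dom}. Its condition number in the Frobenius norm is at most $(9+\gamma)/(1-\gamma)$.

\subsection{The coefficients in a spectral window}
In case (i) put $\Sp:=\RR^n$. In case (ii), let $J$ be the permutation matrix that reverses each half of a vector separately, and put $\Sp:=\ker(J-I)$. This permutation is the cyclic reflection $i\mapsto n/2+1-i \pmod n$. It commutes with $A$, $N$ and $N^T$.

In both cases the compression of $X$ to $\Sp$ solves the restriction of \eqref{eq:ex} to $\Sp$, with $e_1$ replaced by its orthogonal projection $c$ onto $\Sp$. Compression does not increase singular values, so we may work on $\Sp$. The next lemma shows that $N$ resembles a discrete Hilbert transform on a short piece of the spectrum.

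\begin{lemma}\label{lem:window}
Let $\omega>0$ be sufficiently small, let $n\ge2/\omega$ be even, and put $n':=\lfloor\omega n\rfloor$. For either pair there are unit eigenvectors $\psi_1,\dots,\psi_{n'}\in\Sp$ of $A$, belonging to distinct simple eigenvalues $\lambda_x$ of $A|_\Sp$, such that
\begin{equation}\label{eq:w1}
\lambda_x=5+O(\omega),\qquad \psi_x^Tc=\frac{c_0+O(\omega)}{\sqrt n},
\end{equation}
and
\begin{equation}\label{eq:w2}
|\psi_x^TN\psi_y|\le\frac1{|x-y|}\quad(x\ne y),\qquad
\psi_x^TN\psi_y=-\frac{1+O(\omega)}{\pi(x-y)}\quad(x-y\equiv1\bmod4).
\end{equation}
Here $c_0\in\{1,\sqrt2\}$ and the implied constants are absolute.
\end{lemma}

\begin{proof}
Only differences of indices occur in \eqref{eq:w2}, so any $n'$ consecutive integers may serve as indices.

In case (i), take $n/2<x\le n/2+n'$ and
\[
\theta_x:=\frac{\pi x}{n+1},\qquad \psi_x(i):=\sqrt{\frac2{n+1}}\,\sin(i\theta_x).
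\]
For $x\ne y$, orthogonality gives $\psi_x^TN\psi_y=-\sum_{i\le n/2}\psi_x(i)\psi_y(i)$. Evaluating the sum, we get
\begin{equation}\label{eq:kernel}
\psi_x^TN\psi_y=-\frac1{2(n+1)}\left(\frac{\sin(\pi(x-y)/2)}{\sin((\theta_x-\theta_y)/2)}-\frac{\sin(\pi(x+y)/2)}{\sin((\theta_x+\theta_y)/2)}\right).
\end{equation}

In case (ii), take $n/4<x\le n/4+n'$ and $\theta_x:=2\pi x/n$. The eigenspace for $5-4\cos\theta_x$ is spanned by the unit vectors with entries
\[
\sqrt{2/n}\,\cos((i-\tfrac12)\theta_x)\qquad\text{and}\qquad\sqrt{2/n}\,\sin((i-\tfrac12)\theta_x).
\]
The matrix $J$ multiplies them by $(-1)^x$ and $(-1)^{x+1}$, respectively. Let $\psi_x$ be the first vector for even $x$ and the second for odd $x$. Then $\psi_x^TN\psi_y=(-1)^x\sum_{i\le n/2}\psi_x(i)\psi_y(i)$. This vanishes if $x-y$ is even and nonzero. If $x-y$ is odd, it equals
\[
-\frac1n\left(\frac1{\sin((\theta_x-\theta_y)/2)}-\frac{(-1)^x}{\sin((\theta_x+\theta_y)/2)}\right).
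\]

In both cases $\lambda_x=5-4\cos\theta_x$ and $\theta_x=\pi/2+O(\omega)$, which gives \eqref{eq:w1}. For \eqref{eq:w2}, note that $\sin((\theta_x+\theta_y)/2)$ is bounded away from zero, that $1/\sin u=1/u+O(1)$ for small $u$, and that $1/n\le\omega/|x-y|$.
\end{proof}

\subsection{A construction on a Cantor set}
We place the vertices of a binary tree in the gaps of a Cantor set whose dimension is close to one. The matrix $N$ couples all pairs of gaps. The eigenvalues of $D$ serve as colors, which allow us to select the couplings between a gap and one of its children.

\begin{proof}[Proof of Theorem~\ref{thm:toep}]
We use the notation of Section~\ref{sec:trees} with $m=2$. Put
\[
q:=2^{-1/(1-\eta/3)}\in(\tfrac13,\tfrac12),\qquad \mu:=(2q)^{-1/4}>1,
\]
and fix $\delta\in(0,1/10]$ with $1-4\delta\ge\mu^{-\eta/6}$. We will choose an integer $p\ge3$ and a number $0<\beta\le(1-2q)/8$, then $\omega\le\beta$, and finally $n_0$.

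\emph{Step 1: the tree.} Let $H$ be the largest integer with $\beta^2n'q^H\ge1$. Put $\mathcal I_\emptyset:=[0,n']$. Let $\mathcal I_{w1}$ and $\mathcal I_{w2}$ be the leftmost and rightmost subintervals of $\mathcal I_w$ of length $q|\mathcal I_w|$. For $|w|=l\le H$, let $\mathcal B_w$ consist of the
\[
b_l:=\lfloor\beta n'q^l\rfloor=\beta n'q^l(1+O(\beta))
\]
integers $x\equiv l\pmod4$ nearest to the midpoint of $\mathcal I_w$, with ties broken arbitrarily. They lie within $2\beta n'q^l$ of that midpoint. They are therefore in the middle half of the gap between $\mathcal I_{w1}$ and $\mathcal I_{w2}$, which has length $(1-2q)n'q^l$. Define
\[
P_w:=\sum_{x\in\mathcal B_w}\psi_x\psi_x^T,\qquad \phi_w:=\pm\,b_{|w|}^{-1/2}\sum_{x\in\mathcal B_w}\psi_x,
\]
with the plus sign at the root and the other signs to be chosen.

If $v\ne w$ have longest common prefix of length $l$, then $\mathcal B_v$ and $\mathcal B_w$ are at distance at least $(1-2q)n'q^l/4$. Estimating the Frobenius norm by \eqref{eq:w2} gives
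\begin{equation}\label{eq:far}
\|P_vNP_w\|\le\frac{4\beta}{1-2q}\,q^{\dist(v,w)/2},\qquad v\ne w .
\end{equation}
We have $\mu\sqrt{2q}=\mu^{-1}<1$ and $\|P_wNP_w\|\le1$. By Lemma~\ref{lem:schur}, $\tn{PNP}$ is bounded by a constant depending only on $q$.

Let $|w|=l<H$, $x\in\mathcal B_{wa}$ and $y\in\mathcal B_w$. Then $x-y\equiv1\pmod4$ and
\[
x-y=(-1)^a\,\tfrac12(1-q)n'q^l\,(1+O(\beta)).
\]
Choosing the signs of the $\phi_w$ successively from the root, we obtain from \eqref{eq:w2}
\begin{equation}\label{eq:near}
\|\tau^{-1}P_{wa}NP_w-\phi_{wa}\phi_w^T\|=O(\beta),\qquad \tau:=\frac{2\beta\sqrt q}{\pi(1-q)} .
\end{equation}

\emph{Step 2: the colors.} The color $\chi(w)$ of a word of any length consists of $|w|\bmod p$ and the last $\min\{p,|w|\}$ letters of $w$. Number the colors $1,\dots,\nu$, where $\nu$ depends only on $p$. The root is the only word of its color. The color of $wa$ is determined by $i=\chi(w)$ and $a$, and we denote it by $i\cdot a$.

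Distinct words of the same color are at distance at least $p$. Indeed, either their lengths differ by a nonzero multiple of $p$, or they have equal length and differ before their last $p$ letters.

Put $P^{(i)}:=\sum_{w\in\WW,\,\chi(w)=i}P_w$ and
\begin{equation}\label{eq:Fa}
F_a:=\tau^{-1}\sum_{i=1}^\nu P^{(i\cdot a)}NP^{(i)},\qquad a=1,2 .
\end{equation}
The block $P_vF_aP_w$ equals $\tau^{-1}P_vNP_w$ if $\chi(v)=\chi(wa)$, and vanishes otherwise. In the first case either $v=wa$ or $\dist(v,w)\ge p-1$. By \eqref{eq:far}, \eqref{eq:near} and Lemma~\ref{lem:schur},
\[
\tn{F_a-S_a}\le K'\Bigl(\beta+\sum_{d\ge p-1}(d+1)\mu^{-d}\Bigr),
\]
where $K'$ depends only on $q$. Fix $p$ and $\beta$ so that
\begin{equation}\label{eq:Fclose}
\tn{F_a-S_a}\le\delta/4 .
\end{equation}

Define $f(\lambda_x):=\chi(w)/\nu$ for $x\in\mathcal B_w$, and let $f$ vanish at all other eigenvalues of $A$. Then $D:=f(A)$ has at most $\nu+1$ distinct eigenvalues, all in $[0,1]$. On $\Sp$ we have $D=\sum_i(i/\nu)P^{(i)}$.

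\emph{Step 3: polynomials in the coefficients.} In this step, implied constants may depend on $q,p,\beta$, but not on $\omega$ or $n$. Let $G:=10(A+5I)^{-1}$. By \eqref{eq:w1}, $\|(G-I)P\|=O(\omega)$. For $1\le i\le\nu$, let $\pi_i$ be the polynomial of degree $\nu$ that equals one at $i/\nu$ and zero at the other points of $\{0,1/\nu,\dots,1\}$. Put $\widetilde P^{(i)}:=\pi_i(GD)$. This matrix is diagonal in the $\psi_x$ and vanishes on the orthogonal complement of $\Range(P)$. Therefore
\[
\tn{\widetilde P^{(i)}-P^{(i)}}=O(\omega),\qquad \tn{\widetilde P^{(i)}G-P^{(i)}}=O(\omega).
\]
With $c_1:=c_0\sqrt{b_0/n}$, define
\[
R_a:=\tau^{-1}\sum_{i=1}^\nu\widetilde P^{(i\cdot a)}(GN)\widetilde P^{(i)},\qquad v_0:=c_1^{-1}\widetilde P^{(\chi(\emptyset))}Gc .
\]
In $R_a$ we may replace $N$ by $PNP$, so $\tn{R_a-F_a}=O(\omega)$. By \eqref{eq:w1}, we have $\|c_1^{-1}P_\emptyset c-\phi_\emptyset\|=O(\omega)$ and
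\[
\|c_1^{-1}\Lambda Pc\|^2\le4\sum_{l=0}^H\mu^{2l}2^l\,\frac{b_l}{b_0}\le8\sum_{l\ge0}\mu^{-2l}=O(1).
\]
Since $P^{(\chi(\emptyset))}=P_\emptyset$, it follows that $\|\Lambda(v_0-\phi_\emptyset)\|=O(\omega)$. In view of \eqref{eq:Fclose}, we can fix $\omega$, independently of $n$, such that \eqref{eq:close} holds.

\emph{Step 4: the singular values.} For a matrix $T$, let $\|T\|_X$ be the infimum of the numbers $t\ge0$ with $TXT^T\preceq t^2X$. This is the operator seminorm of $T^T$ induced by $y\mapsto\|X^{1/2}y\|$. It is thus subadditive and submultiplicative wherever it is finite. Lemma~\ref{lem:cayley} with $\xi=5$ gives
\[
\|GN\|_X,\ \|GD\|_X\le\sqrt{10/\gamma},\qquad (Gc)(Gc)^T\preceq10X .
\]
The matrices $R_a$ and $\widetilde P^{(i)}$ are noncommutative polynomials in $GN$ and $GD$, whose degrees and coefficients do not depend on $n$. Moreover $c_1^2\ge\beta\omega/4$. The hypotheses of Lemma~\ref{lem:growth} therefore hold with $K_0,K_1$ independent of $n$.

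If $\ell\le(1-\eta/3)H$, then $\mu^{\ell-H}\le\mu^{-\eta H/3}$ and $(1-4\delta)^\ell\ge\mu^{-\eta H/6}$. For large $n$, condition \eqref{eq:depth} thus holds for all these $\ell$. Hence $\sigma_{2^\ell}(X)\ge K_2^{-\ell-1}$ for a constant $K_2>1$ independent of $n$.

The definition of $H$ gives $2^{H+1}>(\beta^2n')^{1-\eta/3}$. As $(1-\eta/3)^2>1-\eta$, for large $n$ we have
\begin{equation}\label{eq:range}
2^{(1-\eta/3)H}\ge2n^{1-\eta}.
\end{equation}
For $k\le n^{1-\eta}$ we may therefore take $\ell=\lceil\log_2k\rceil$. Then $\ell+1\le2\log_2(2k)$, and the theorem follows with $K:=\max\{2\log_2K_2,\nu+1\}$.
\end{proof}

The exponent $K$ in this proof is far from that of Theorem~\ref{thm:upper}. If we use the matrices \eqref{eq:Fa} themselves as coefficients, the same construction gives a nearly optimal exponent on the same range of indices. The price is a larger, but still bounded, commutator rank.

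\begin{thm}[Nearly optimal exponent up to $n^{1-\eta}$]\label{thm:both}
Let $m=2$ and $\gamma,\eta\in(0,1)$. There are $s_0$ and $n_0$, depending only on $\eta$, such that the following holds for even $n\ge n_0$. There are a unit vector $c$ and matrices $N_1,N_2$ with $\rank[A_n,N_i]\le s_0$ and $\|N_1\|^2+\|N_2\|^2\le2\gamma$, for which the solution to \eqref{eq:Lyap} with $A=A_n$ satisfies
\[
\sigma_k(X)\ge\tfrac15(2k)^{-1-\alpha-\eta},\qquad 1\le k\le n^{1-\eta}.
\]
\end{thm}

\begin{proof}
Take $q,\mu,\delta$ as above. Since $\mu<2^{1/8}$, we have $(1-4\delta)^2\ge2^{-\eta}$. Put $\theta_*:=\sqrt{\delta/32}$. In case (i), move the window of Lemma~\ref{lem:window} to $n'$ consecutive indices with $\theta_x\in[\theta_*,2\theta_*]$, which is possible for small $\omega$. Formula \eqref{eq:kernel} holds for all $x\ne y$. Hence \eqref{eq:w2} remains valid, with constants depending on $\theta_*$.

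Steps 1 and 2 use \eqref{eq:w2} but not \eqref{eq:w1}. They produce matrices $F_a$ satisfying \eqref{eq:Fclose}, with $\nu$ depending only on $\eta$. The $P^{(i)}$ commute with $A_n$, so $\rank[A_n,F_a]\le2\nu=:s_0$.

Now let $G:=2(A_n+I)^{-1}$. In the window $\lambda_x-1\le8\theta_*^2$, so $\tn{(G-I)P}\le\delta/8$. As $\tn{F_a}\le2$, the matrices $R_a:=GF_a$ and the vector $v_0:=G\phi_\emptyset$ satisfy \eqref{eq:close}. Define $N_a$ and $c$ by \eqref{eq:Na}. Then \eqref{eq:level} holds for every $\ell$ satisfying \eqref{eq:depth}. By Step 4 and \eqref{eq:range}, this includes $\ell=\lceil\log_2k\rceil$ for all $k\le n^{1-\eta}$ when $n$ is large.
\end{proof}

\subsection{Consequences for low-rank methods}
Suppose that $\widetilde X$ leaves a residual of Frobenius norm at most $\varepsilon$ in \eqref{eq:ex}. Then $\|X-\widetilde X\|\le\varepsilon/(2-2\gamma)$, and Theorem~\ref{thm:toep} implies
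\[
\rank\widetilde X\ge\left\lfloor\min\left\{n^{1-\eta},\ \frac12\Bigl(\frac{1-\gamma}{\varepsilon}\Bigr)^{1/K}\right\}\right\rfloor .
\]
A tolerance that is polynomially small in $n$ thus requires rank $\lfloor n^{1-\eta}\rfloor$. The bound applies to the subspace dimension of every projection method, whatever the starting block or the poles.

The slow decay is caused by the interaction of the two terms. If either $NXN^T$ or $DXD$ is deleted from \eqref{eq:ex}, the remaining coefficient has a minimal polynomial of bounded degree. Then \eqref{eq:span} gives $\dim\mathcal G_d=O(d+1)$, and the singular values decay exponentially, uniformly in $n$. It is suggested after \cite[Theorem~3.7]{JMPR} that coefficients with minimal polynomials of low degree lead to starting blocks of bounded width. This is correct for $m=1$, but \eqref{eq:ex} shows that it does not extend to $m=2$.

Finally, in case (i) all coefficients are symmetric, the operator is positive definite, and the two commutators with $A$ have ranks two and zero. By Proposition~\ref{prop:fast}, no such example exists with a single additional term, or with total commutator rank at most one, as long as $A$ is bounded and has simple eigenvalues.

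\section{Conclusions and outlook}\label{sec:conc}
Under \eqref{eq:dom}, and for $m\ge2$ and bounded $r$ and $s$, the approximability result of \cite{JMPR} can be improved to the algebraic rate $k^{-1-\alpha}$. It cannot be improved further once commutators of rank two are allowed, even when $A$ is the tridiagonal matrix \eqref{eq:A}. Algebraic decay also occurs for Toeplitz coefficients. A condition that guarantees exponential decay, as sought in \cite{KU}, must therefore go beyond the commutators with $A$ and $B$.

Our examples are asymptotic, and the proofs give large values of $n_0$ and $K$. They do not predict the behavior of a particular problem of moderate size. The matrix $D$ in Theorem~\ref{thm:toep} can be applied by a fast transform, but the construction does not make it sparse. We have not determined the worst case for sparse coefficients, the optimal exponent for Toeplitz coefficients, or whether $n^{1-\eta}$ can be replaced by a constant multiple of $n$.

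\end{document}
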